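# Robust Reconstruction of Tree Models for Oncogenesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desper *et al.* (2000) modeled tumor progression by a tree whose leaves are the observed genetic events, and analyzed its reconstruction from tumors that follow the tree exactly. We consider samples in which a fraction $\epsilon$ of the tumors is arbitrary. For $n$ events, each of frequency at least $p$, for $\epsilon\le p^3/6$, and for any fixed $\gamma>0$, we give a polynomial-time algorithm that recovers the tree with error $O(p^{-5}n^{1/2+\gamma}\epsilon^{1-\gamma})$, in both weighted Robinson–Foulds distance and total variation. It needs polynomially many samples and no assumption on the topology or the shortest edge. For constant $p$, it fits any distribution to within a factor $n^{1/2+\gamma}$ of the best such tree, up to an inverse-polynomial additive error. We also prove lower bounds. Any method that sees only co-occurrence probabilities of boundedly many events, including every distance-based method, loses a factor $\Omega(n/\log n)$. In Robinson–Foulds distance, no method improves on the exponent $1/2$. In total variation, a factor 3 is possible in exponential time, but no efficient statistical query algorithm improves on the exponent $1/2$. If sparse parity with noise is hard, no polynomial-time algorithm finds a tree within a factor $n^{o(1)}$.

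**Key words:** cancer, algorithms, oncogenetic trees, robust estimation, semidefinite programming.

## 1. INTRODUCTION

A collection of tumors with a common diagnosis rarely has a single genetic history. Some cases belong to an unrecognized subtype, some are misclassified, and some are badly measured. A progression model can therefore describe at best most of a cohort, and the remaining tumors need not follow any model.

Desper *et al.* (1999, 2000) introduced oncogenetic trees to describe the accumulation of genetic events. In the second paper, the observed events are the leaves and the internal vertices are hidden. The tree is fitted to distances computed from the frequencies of pairs of events. The stated aim is a near-optimal tree for the data, but the approximation theorem assumes that every tumor is drawn from a tree. Three questions remain:

1. How much of the tree can be recovered efficiently when some tumors do not follow it?
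2. Do distances, or co-occurrences of slightly larger sets of events, carry the information needed?
3. How close can an efficient algorithm come to the tree that best fits an arbitrary population?

When the model is exact, polynomial-time learning is well understood. Farach and Kannan (1996) treated Cavender–Farris trees, and Cryan *et al.* (2001) treated all two-state Markov trees, which include oncogenetic trees. Kandiros *et al.* (2023) improved the bounds for the symmetric model. These analyses turn errors in the joint frequencies of a few leaves into errors in the whole distribution, at the cost of a polynomial in the number $n$ of leaves.

Robust statistics has removed such dimension factors for several other models. Examples are Gaussian and product distributions (Diakonikolas *et al.*, 2016), fully observed Bayesian networks of known structure under balance conditions (Cheng *et al.*, 2018), and weakly dependent Ising models (Diakonikolas *et al.*, 2021). For unknown trees, Boix-Adserà *et al.* (2021) robustly learn the low-order marginals of fully observed Ising trees. Zhang and Tan (2021) recover latent Gaussian topologies from corrupted data when edge lengths are bounded below. An oncogenetic tree combines hidden vertices, unknown topology, strong dependence, and edges that may be far shorter than the contamination rate. Short edges cannot simply be ignored, since together they may determine most of the distribution.

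Suppose that the events have frequencies bounded below, as do the common events selected by Desper *et al.* We obtain the following approximation factors in total variation.

| Method | Factor relative to the best tree |
|---|---|
| Distances, or co-occurrences of boundedly many events | $\Omega(n/\log n)$ (Theorem 4.2) |
| The polynomial-time algorithm given here | $O(n^{1/2+\gamma})$ (Corollary 3.2) |
| Any efficient statistical query algorithm | $\Omega(n^{1/2-\gamma})$ (Theorem 4.3) |
| Exhaustive search | at most 3 (Yatracos, 1985) |

Thus a contamination rate of almost $1/\sqrt n$ can be tolerated, whereas distances fail at a rate near $1/n$. Under a standard hardness assumption, the dimension-free guarantees known for product distributions do not extend to these trees (Theorem 4.4).

Section 2 defines the model and the problem. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds, and the Discussion lists what remains open.

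## 2. TREE MODELS AND CONTAMINATED DATA

### 2.1. The model

Let $L$ be a set of $n\ge2$ events. An *oncogenetic tree* is a tree with root $r$ and leaf set $L$, with a probability in $(0,1]$ on each edge. Edges are retained independently with these probabilities. A tumor is the vector $X\in\{0,1\}^L$ indicating which leaves remain connected to $r$. We put $X_r=1$. The branching trees of Desper *et al.* (1999) are included, by hanging a leaf from each observed vertex. So are independent false negatives, which only change the pendant edges.

The *length* of an edge is the negative natural logarithm of its probability. For nonempty $C\subseteq L$, let $\mu(C)$ be the total length of the edges whose set of descendant leaves is $C$. We call $C$ a *cluster* if $\mu(C)>0$. There are fewer than $2n$ clusters, and any two are nested or disjoint. Conversely, every nonnegative weighting with such a support comes from a tree, so we identify a tree with $\mu$. For a family of sets, $\mu$ denotes its total weight.

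The distribution $P_\mu$ can now be described as follows. Each cluster $C$ *fails* independently with probability $1-e^{-\mu(C)}$, and $X_u=1$ exactly when no cluster containing $u$ fails.

We write $\mathcal T_p$ for the trees with $\Pr(X_u=1)\ge p$ for all $u$. In such a tree, the clusters containing a given leaf have total weight at most $\log(1/p)$.

The quantity
$$\|\mu-\mu'\|_1=\sum_C|\mu(C)-\mu'(C)|$$
is the weighted Robinson–Foulds distance (Robinson and Foulds, 1979). It charges the full length of each missing or spurious edge. Coupling the failures one cluster at a time gives
$$d_{TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|_1. \tag{1}$$

### 2.2. The reconstruction problem

An *$\epsilon$-contaminated sample* $x^1,\dots,x^N$ is obtained from independent draws $\tilde x^1,\dots,\tilde x^N$ from $P_\mu$ by replacing at most $\epsilon N$ of them. The replacements may depend on the tree and on all the draws.

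**Input:** $p$, $\epsilon$, and an $\epsilon$-contaminated sample from an unknown $\mu\in\mathcal T_p$.

**Output:** an oncogenetic tree $\hat\mu$ with $\|\hat\mu-\mu\|_1$ small.

In the *agnostic* version, the samples come from an arbitrary distribution $D$ on $\{0,1\}^L$, and we compare $d_{TV}(D,P_{\hat\mu})$ with
$$\mathrm{opt}_p(D)=\min_{\mu\in\mathcal T_p}d_{TV}(D,P_\mu).$$
For fixed $p$ and $c$, rounding the edge lengths gives an $n^{-c}$-net of $\mathcal T_p$ with $e^{O(n\log n)}$ members. The minimum-distance estimate of Yatracos (1985) therefore attains $3\,\mathrm{opt}_p(D)+O(n^{-c})$ from polynomially many samples, in exponential time.

### 2.3. Probes

Our algorithm measures many disjoint paths of the tree at once. A *probe* $e=(a_e,Z_e)$ consists of a leaf $a_e$ and a set $Z_e\subseteq L\setminus\{a_e\}$. It determines the chain of clusters
$$\mathcal K_e=\{C:\ \mu(C)>0,\ a_e\in C,\ C\cap Z_e=\emptyset\},$$
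which is the path from $a_e$ up to the subtree spanned by $Z_e$ and $r$. Its *profile* is
$$d_e(u)=\mu\{C\in\mathcal K_e:\ u\notin C\},\qquad u\in L\cup\{r\}.$$
For $C\in\mathcal K_e$, let $s_e(C)$ be the weight of the smaller members of $\mathcal K_e$. Then
$$d_e(u)\le s_e(C)\ \text{ for }u\in C,\qquad d_e(u)\ge s_e(C)+\mu(C)\ \text{ for }u\notin C. \tag{2}$$
The open interval between these two values is the *gap* of $C$. Different members of $\mathcal K_e$ have disjoint gaps.

A list of probes is *separated* if any two of them satisfy $a_e\in Z_f$ or $a_f\in Z_e$. A separated list has at most $n$ probes, and its chains $\mathcal K_e$ are pairwise disjoint whatever the tree is.

## 3. RECONSTRUCTING ONCOGENETIC TREES ROBUSTLY

### 3.1. The algorithm

Fix an even integer $t\ge2$ and put $h=\lceil n^{1/t}\rceil$. A subroutine PROFILE, described below, takes a separated list and returns estimates $\hat d_e$ of its profiles.

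1. **Choose leaves.** For each $j=0,\dots,\lceil\log_2n\rceil$, draw $\lceil8\log(400n)\rceil$ sets $S\subseteq L$, including each leaf independently with probability $2^{-j-1}$. Perform Steps 2–4 for each nonempty $S$.

2. **Form territories.** Call PROFILE on the probes $(b,S\setminus\{b\})$, $b\in S$, and put $y_b(u)=\hat d_b(r)-\hat d_b(u)$. Minimize $\sum_b\tau_b$ over $\tau\ge0$ subject to
$$\frac{\tau_b}{y_b(u)}+\frac{\tau_{b'}}{y_{b'}(u)}\ge1$$
for all $b\ne b'$ and $u\in L$ for which both denominators are positive. The *territory* of $b$ is $V_b=\{b\}\cup\{u\in L\setminus S:y_b(u)>2\tau_b\}$. The constraints make the territories disjoint.

3. **Sort.** An *arrangement* lists the territories one after another and orders each $V_b$ with $b$ last. Start from any arrangement. For $W=h^t,h^{t-1},\dots,h$, replace each current arrangement by two new ones, one for each shift $i\in\{0,2W\}$:
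   - Cut each territory into blocks, after each of its positions congruent to $i$ modulo $4W$.
   - Give each block a probe $e$, where $a_e$ is its last leaf and $Z_e$ is the union of all earlier blocks of the arrangement. Call PROFILE on this list.
   - In each block keep $a_e$ last, and sort the other leaves by decreasing $\hat d_e$.

4. **Estimate lengths.** For each of the $2^t$ final arrangements, form probes as in Step 3 with blocks of one leaf, and call PROFILE. Each nonempty suffix $F$ of a territory is a *candidate*. If $e$ is the probe of its first leaf, put
$$\tilde\mu(F)=\Big[\min_{u\in(L\cup\{r\})\setminus F}\hat d_e(u)-\max_{u\in F}\hat d_e(u)\Big]_+. \tag{3}$$

5. **Remove conflicts.** Keep one estimate for each distinct candidate, and give all other sets weight zero. While two sets of positive weight are neither nested nor disjoint, subtract the smaller weight from both. Return the resulting tree $\hat\mu$.

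Step 1 is the isolation device of Valiant and Vazirani (1986). Formula (3) is a variant of the index of Buneman (1971), and Step 5 is the local-ratio rule of Bar-Yehuda and Even (1985).

**The subroutine.** PROFILE uses the sum-of-squares approach to robust estimation of Hopkins and Li (2018) and Kothari *et al.* (2018). The additional difficulty here is that the well-concentrated statistics depend on the unknown tree. The program must therefore choose them as well as the tumors to keep. Put
$$B=t^2\big(1+3\log(1/p)\big)\sqrt n,\qquad \beta=B\epsilon^{1-1/t},\qquad \rho=\epsilon/(4n)^t,$$
and let $\Theta$ be a grid of mesh at most $\rho$ in $[p,1]$, containing both endpoints.

A *label* for a probe $e$ is a pair $(z,\theta)\in(Z_e\cup\{r\})\times\Theta$. A *labeling* $\sigma$ assigns a label $\sigma(e,u)$ to each probe $e$ and each $u\in L\cup\{r\}$. The intended $z$ is the closest relative of $a_e$ in $Z_e$, and the intended $\theta$ is $\exp(-d_e(u))$. For labels $\ell=(z,\theta)$ and $\ell'=(z',\theta')$, define
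$$g_{e,u}(x;\ell,\ell')=\operatorname{sgn}(\theta'-\theta)\,x_ux_zx_{z'}\,(x_{a_e}-\theta).$$
Then $|g_{e,u}|\le1$ and
$$g_{e,u}(x;\ell,\ell')+g_{e,u}(x;\ell',\ell)=x_ux_zx_{z'}|\theta-\theta'|. \tag{4}$$
A *challenge* $c$ specifies, for each probe $e$, a pair $c_e=(u_e,\ell'_e)$ consisting of a member of $L\cup\{r\}$ and a label. Put
$$\Phi(x;\sigma,c)=\sum_e g_{e,u_e}\big(x;\sigma(e,u_e),\ell'_e\big).$$

We encode each finite-valued variable by indicators that are idempotent, have pairwise product zero, and sum to one. Any function of one such variable is then linear. A *pseudo-expectation* is a linear functional on polynomials of degree at most $2t$ that sends 1 to 1, is nonnegative on squares, and vanishes on multiples of the imposed equations. We use two standard consequences.

- **(E1)** On any $t$ or fewer variables it is the expectation of a probability distribution, and these distributions are consistent. Indeed, a product of indicators equals its square.
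- **(E2)** It is nonnegative on $v\,f(A)$ when $v$ is idempotent of degree at most one, $A$ is linear, and $f$ is a nonnegative univariate polynomial of degree at most $t$. Indeed, $f$ is a sum of squares and $v=v^2$.

Write $\operatorname{avg}_j$ for $N^{-1}\sum_{j=1}^N$. PROFILE finds a pseudo-expectation $\tilde{\mathbb E}$ over the variables $\sigma(e,u)$ and $w_1,\dots,w_N\in\{0,1\}$, with the equation $\sum_jw_j=N-\lfloor\epsilon N\rfloor$, such that
$$\tilde{\mathbb E}\operatorname{avg}_jw_j\Phi(x^j;\sigma,c)\le4\beta\quad\text{for every challenge }c, \tag{5}$$
$$\mathbb Y\,\tilde{\mathbb E}\operatorname{avg}_jw_j\Phi(x^j;\sigma,c)^t\le2B^t\quad\text{for every pseudo-expectation }\mathbb Y\text{ over the variables }c_e. \tag{6}$$
It returns $\hat d_e(u)=-\log\tilde{\mathbb E}\,\theta(e,u)$, where $\theta(e,u)$ is the second entry of $\sigma(e,u)$.

For fixed $t$, this is a bounded convex program of polynomial dimension. The worst challenge in (5) is found one probe at a time, and the worst $\mathbb Y$ in (6) is found by semidefinite programming. The ellipsoid method therefore applies. As is customary, we write the proof for exact solutions. Its certificates have polynomial bit length, so exponentially small numerical errors affect only constants.

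### 3.2. Approximation proof

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\mu\in\mathcal T_p$, $0<\epsilon\le p^3/6$, and $N\ge n^C/\epsilon^2$. Given an $\epsilon$-contaminated sample of size $N$, the algorithm runs in time $N^C$ and, with probability at least $0.99$, returns an oncogenetic tree satisfying*
$$d_{TV}(P_{\hat\mu},P_\mu)\le\|\hat\mu-\mu\|_1\le C\,p^{-5}\,n^{1/2+\gamma}\,\epsilon^{1-\gamma}.$$

For constant $p$, the error per leaf is thus close to $\epsilon/\sqrt n$, although the adversary can alter any one distance by order $\epsilon$.

**Corollary 3.2.** *For all $\gamma,c>0$ there is a polynomial-time algorithm which, given $p$ and polynomially many samples from any distribution $D$, returns with probability at least $0.98$ an oncogenetic tree satisfying*
$$d_{TV}(D,P_{\hat\mu})=O\big(p^{-5}n^{1/2+\gamma}(\mathrm{opt}_p(D)+n^{-c})\big).$$
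*It does not need to know $\mathrm{opt}_p(D)$.*

We first show that, under the correct labeling, $\Phi$ fluctuates on the scale $\sqrt n$. We deduce that PROFILE has small total error. We then bound the weight of the clusters lost in Steps 2 and 3.

For a probe $e$, consider the clusters that contain $a_e$ and meet $Z_e$. Let $z_e^*$ be a member of $Z_e$ in the smallest of them, or $r$ if there are none. Then a cluster containing $a_e$ belongs to $\mathcal K_e$ exactly when it omits $z_e^*$. The *correct labeling* is $\sigma^*(e,u)=(z_e^*,\theta^*(e,u))$, where $\theta^*(e,u)$ is a grid point nearest to $\exp(-d_e(u))$.

Call the clean sample *regular* if every monomial of degree at most $4t$ has empirical mean within $\rho$ of its expectation. By Hoeffding's inequality, this has probability at least $0.995$ once $N$ exceeds a constant times $\rho^{-2}t\log n$. Lemmas 3.1–3.4 assume regularity and use no further randomness. They therefore apply to lists of probes chosen after seeing the data.

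**Lemma 3.1.** *For every separated list and every pseudo-expectation $\mathbb Y$ over its challenges,*
$$\big|\mathbb Y\operatorname{avg}_j\Phi(\tilde x^j;\sigma^*,c)\big|\le\epsilon,\qquad \mathbb Y\operatorname{avg}_j\Phi(\tilde x^j;\sigma^*,c)^t\le2B^t.$$

**Proof.** For a challenge $c_e=(u_e,(z'_e,\theta'_e))$, put
$$\Pi_e=X_{u_e}X_{z_e^*}X_{z'_e},\qquad G_e=\Pi_e\big(X_{a_e}-\exp(-d_e(u_e))\big).$$
Up to a factor in $\{0,\pm1\}$ and a rounding error of at most $\rho$, this is the $e$th summand of $\Phi$.

Let $U_e$ indicate that no cluster in $\{C\in\mathcal K_e:u_e\notin C\}$ fails. Every other cluster containing $a_e$ contains $u_e$ or $z_e^*$, so
$$G_e=\Pi_e(U_e-\mathbb EU_e).$$
The variables $\Pi_e$ and $U_e$ depend on disjoint families of clusters. Hence $\mathbb EG_e=0$.

For probes $e\ne f$, define
$$\kappa(e,f)=\min\Big(1,\ \mu\big\{C\in\mathcal K_e:\ C\cap\{u_f,z_f^*,z'_f\}\ne\emptyset\big\}\Big).$$
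This depends on $c_f$ but not on $c_e$. Since the chains are disjoint,
$$\sum_{e\ne f}\kappa(e,f)\le3\log(1/p). \tag{7}$$

Consider a tuple $(e_1,\dots,e_t)$ of probes, with challenges fixed. Call a probe *single* if it occurs exactly once in the tuple. The product $G_{e_1}\cdots G_{e_t}$ vanishes unless all the $\Pi_{e_i}$ equal 1. Conditioning on this event only forbids certain clusters to fail, so the $U_e$ of distinct probes remain independent. The mean of $U_e$ rises by at most the weight of the forbidden clusters on which it depends, and by at most 1. Therefore
$$\big|\mathbb E\,G_{e_1}\cdots G_{e_t}\big|\le\prod_{e\text{ single}}\ \sum_{f\in\{e_1,\dots,e_t\}\setminus\{e\}}\kappa(e,f). \tag{8}$$

By (E1) we may apply $\mathbb Y$ to (8), and we then sum over tuples. There are at most $t^t$ patterns of equalities among the $t$ positions. For each pattern, expanding (8) gives at most $t^t$ terms. Each term is described by a directed graph on the distinct probes, with one arrow $e\to f$ leaving each single probe.

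Every component of this graph contains either one repeated probe or a cycle of length at least two. Each component thus occupies at least two positions, and there are at most $t/2$ components. Since $\kappa\le1$, we may delete one arrow from each cycle, leaving a forest directed toward its roots.

Take a vertex with an outgoing arrow and no incoming arrow. Its challenge does not occur in the product. By consistency of the local distributions and (7), summing over its probe costs a factor of at most $3\log(1/p)$ and removes the vertex. Repeat until only the roots remain, each with at most $n$ choices. This gives
$$\sum_{e_1,\dots,e_t}\mathbb Y\big|\mathbb E\,G_{e_1}\cdots G_{e_t}\big|\le t^{2t}\big(1+3\log(1/p)\big)^tn^{t/2}=B^t.$$

A product of $t$ summands of $\Phi$ has degree at most $4t$ in $x$, and the absolute values of its coefficients sum to at most $2^t$. Rounding and sampling therefore change the $t$th moment by at most $n^t(t+2^t)\rho\le1\le B^t$. They change the first moment by at most $3n\rho\le\epsilon$. ∎

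**Lemma 3.2.** *For every separated list, the program is feasible, and the errors $\delta_e=\max_u|\hat d_e(u)-d_e(u)|$ of any solution satisfy*
$$\sum_e\delta_e\le\eta:=25\beta/p^4.$$

**Proof.** Put $\lambda=B\epsilon^{-1/t}$, so that $\lambda\epsilon=B^t/\lambda^{t-1}=\beta$. Since $t$ is even, every real $A$ satisfies
$$\pm A\le\lambda+A^t/\lambda^{t-1}. \tag{9}$$
Let $J$ be a set of $N-\lfloor\epsilon N\rfloor$ indices of unaltered tumors.

Consider the assignment $\sigma=\sigma^*$, $w=\mathbf 1_J$. It satisfies (6) by Lemma 3.1, because the omitted terms are nonnegative by (E2). By (9), omitting them changes the first moment by at most $3\beta$. As $\epsilon\le\beta$, (5) holds too. The program is thus feasible.

Now take any solution $\tilde{\mathbb E}$. For each $e$, choose $u_e$ maximizing $|\tilde{\mathbb E}\theta(e,u)-\theta^*(e,u)|$. Write $\ell_e=(z_e,\theta_e)$ for the variable $\sigma(e,u_e)$, and $\ell_e^*=(z_e^*,\theta_e^*)$ for its correct value. Define the linear polynomials
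$$\Delta=\sum_e|\theta_e-\theta_e^*|,\qquad H_j=\sum_e\tilde x^j_{u_e}\tilde x^j_{z_e}\tilde x^j_{z_e^*}\,|\theta_e-\theta_e^*|,$$
$$A_j=\sum_eg_{e,u_e}(x^j;\ell_e,\ell_e^*),\qquad A_j^*=\sum_eg_{e,u_e}(\tilde x^j;\ell_e^*,\ell_e).$$
Let $v_j=w_j$ for $j\in J$ and $v_j=0$ otherwise. By (4), $v_jH_j=v_jA_j+v_jA_j^*$. We bound the three averages in turn.

The polynomial $A_j$ is $\Phi(x^j;\sigma,c)$ for the fixed challenge $c_e=(u_e,\ell_e^*)$. Apply (5), and then apply (9), (E2) and (6) to the at most $\epsilon N$ indices outside $J$:
$$\tilde{\mathbb E}\operatorname{avg}_jv_jA_j\le4\beta+\lambda\epsilon+2B^t/\lambda^{t-1}=7\beta.$$

The polynomial $A_j^*$ is $\Phi(\tilde x^j;\sigma^*,c)$ for the variable challenge $c_e=(u_e,\ell_e)$. Since $\tilde{\mathbb E}$ induces a pseudo-expectation over this challenge, Lemma 3.1 applies. Also $\tilde{\mathbb E}\operatorname{avg}_j(1-v_j)\le2\epsilon$. Thus (9) and (E2) give
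$$\tilde{\mathbb E}\operatorname{avg}_jv_jA_j^*\le\epsilon+2\lambda\epsilon+2B^t/\lambda^{t-1}\le5\beta.$$

Finally, any three events occur together with probability at least $p^3$. We have $0\le H_j\le\Delta$ term by term, and $1-v_j\le(1-w_j)+\mathbf 1[j\notin J]$. Regularity, (E1), and the equation for $\sum_jw_j$ give
$$\tilde{\mathbb E}\operatorname{avg}_jv_jH_j\ge(p^3-\rho-2\epsilon)\,\tilde{\mathbb E}\Delta\ge\tfrac12p^3\,\tilde{\mathbb E}\Delta.$$

Hence $\tilde{\mathbb E}\Delta\le24\beta/p^3$. By (E1) and the choice of $u_e$,
$$\sum_e\max_u\big|\tilde{\mathbb E}\theta(e,u)-\exp(-d_e(u))\big|\le24\beta/p^3+n\rho\le25\beta/p^3.$$
The logarithm is $(1/p)$-Lipschitz on $[p,1]$, which completes the proof. ∎

Accurate profiles do not yet give an accurate tree, because one chain may contain many clusters, each shorter than $\delta_e$. Steps 2 and 3 arrange for almost every cluster, by weight, to have a probe of its own.

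Fix a set $S$ from Step 1. A cluster $C$ is *isolated* if $C\cap S$ is a single leaf $b$. It is *captured* if in addition $C\subseteq V_b$.

**Lemma 3.3.** *The clusters that are isolated but not captured have total weight at most $6\eta$.*

**Proof.** The clusters isolated at $b$ form the chain $\mathcal K_b$ of Step 2. Put $o_b(u)=\mu\{C\in\mathcal K_b:u\in C\}$, so that $|y_b(u)-o_b(u)|\le2\delta_b$.

For $b\ne b'$, a member of $\mathcal K_b$ and a member of $\mathcal K_{b'}$ cannot be nested, so they are disjoint. For each $u$, one of $o_b(u)$ and $o_{b'}(u)$ therefore vanishes. It follows that $\tau_b=2\delta_b$ is feasible in Step 2, and the optimum satisfies $\sum_b\tau_b\le2\eta$.

If some member of $\mathcal K_b$ is not captured, the smallest such member contains a leaf $u\notin S$ with $y_b(u)\le2\tau_b$. All uncaptured members of $\mathcal K_b$ contain $u$, so their weight is at most $o_b(u)\le2\tau_b+2\delta_b$. Now sum over $b$. ∎

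**Lemma 3.4.** *The captured clusters that are not candidates have total weight at most $2^{t+4}h\eta$.*

**Proof.** Let $C\subseteq V_b$ be captured. A *window* for $C$ is a possibly empty run of consecutive positions of $V_b$, excluding the last position, such that all earlier leaves of $V_b$ lie outside $C$ and all later ones lie in $C$. Initially $C$ has a window of size at most $n\le h^t$. If it has a window of size at most one in a final arrangement, it is a suffix and hence a candidate.

Suppose that $C$ has a window of size at most $W$ before the round with parameter $W$. The window and the next position occupy at most $2W$ consecutive positions. The cuts of the two shifts alternate at distance $2W$, so for one shift these positions lie in a single block. The last leaf of that block is in $C$, and all earlier blocks are disjoint from $C$. Thus $C\in\mathcal K_e$, where $e$ is the probe of the block.

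Take any number $\xi$ in the gap of $C$. By (2), a leaf with $\hat d_e(u)>\xi+\delta_e$ is outside $C$, and a leaf with $\hat d_e(u)<\xi-\delta_e$ is in $C$. After sorting, the leaves $u\ne a_e$ of the block with $|\hat d_e(u)-\xi|\le\delta_e$ therefore form a window.

Call $\xi$ *crowded* if there are more than $W/h$ such leaves. The block has at most $4W$ leaves, so the crowded numbers have Lebesgue measure at most
$$\frac{4W\cdot2\delta_e}{W/h}=8h\delta_e.$$
Unless its entire gap is crowded, $C$ obtains a window of size at most $W/h$. The gaps are disjoint and have lengths $\mu(C)$. The clusters lost at this block therefore weigh at most $8h\delta_e$, and those lost in one call of PROFILE weigh at most $8h\eta$.

Follow each captured cluster through the rounds, choosing a suitable shift each time, until it is lost or becomes a candidate. There are fewer than $2^{t+1}$ calls in all. ∎

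**Proof of Theorem 3.1.** Take an even $t\ge2/\gamma$. A cluster of size in $(2^{j-1},2^j]$ is isolated by a set of density $2^{-j-1}$ with probability at least $1/8$. With probability at least $0.995$, every cluster is therefore isolated by one of the $M=O(\log^2n)$ sets of Step 1. Assume this and regularity. By Lemmas 3.3 and 3.4, the clusters that are not candidates weigh at most $M(6+2^{t+4}h)\eta$.

We next check that (3), with exact profiles, equals $\mu(F)$. The minimum in (3) is the weight of $\{C\in\mathcal K_e:C\subseteq F\}$, and the maximum is the weight of $\{C\in\mathcal K_e:C\not\supseteq F\}$. Both families are initial segments of the chain. If $\mu(F)>0$, then $F\in\mathcal K_e$, and the first family is the second together with $F$. Otherwise the first is contained in the second. This proves the claim.

Consequently $|\tilde\mu(F)-\mu(F)|\le2\delta_e$, and the errors on all candidates sum to at most $2^{t+1}M\eta$.

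In each operation of Step 5, at least one of the two sets has true weight zero. Its error falls by the amount subtracted, and the error of the other rises by at most that amount. Each operation also removes a set from the support. Hence Step 5 ends in polynomial time, and
$$\|\hat\mu-\mu\|_1=O(2^th\,\eta\log^2n)=O_t\big(p^{-5}n^{1/2+1/t}\epsilon^{1-1/t}\log^2n\big).$$
Together with (1), this proves the theorem. ∎

**Proof of Corollary 3.2.** We may assume $\gamma<1$. Let $R(\epsilon)$ be the bound of Theorem 3.1 with $\gamma/(c+1)$ in place of $\gamma$. For $\epsilon\ge n^{-c}$ we have $R(\epsilon)=O(p^{-5}n^{1/2+\gamma}\epsilon)$.

Run the algorithm for every $\epsilon=2^in^{-c}\le p^3/6$, $i\ge0$, using the same sample and the same sets $S$. Discard runs with an infeasible program. Return the output for the smallest $\epsilon$ that lies within $2R(\epsilon')$ of the output for every larger $\epsilon'$. If there is no output, return any tree.

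Let $\mu$ attain $\mathrm{opt}_p(D)$, and let $\epsilon_*$ be the smallest value tried that is at least $\mathrm{opt}_p(D)+n^{-c}$. If there is none, the claimed bound is trivial. Otherwise, by maximal coupling and Hoeffding's inequality, the sample is an $\epsilon_*$-contaminated sample from $\mu$ with probability at least $0.99$.

On the two events used in the proof of Theorem 3.1, all runs with $\epsilon\ge\epsilon_*$ then meet their bounds. The run $\epsilon_*$ therefore qualifies, and the returned tree is within $3R(\epsilon_*)$ of $\mu$. Since $\epsilon_*\le2(\mathrm{opt}_p(D)+n^{-c})$, the result follows from (1). ∎

## 4. LIMITS OF ROBUST RECONSTRUCTION

All the lower bounds use trees in $\mathcal T_{1/3}$, and we write $\mathrm{opt}$ for $\mathrm{opt}_{1/3}$. The uniform distribution $U$ on $\{0,1\}^L$ is generated by a star whose edges have probability $1/2$.

### 4.1. Edge lengths

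**Proposition 4.1.** *Let $\epsilon\le1/2$ and let $N$ exceed a sufficiently large constant times $1/\epsilon$. No estimator achieves $\|\hat\mu-\mu\|_1<\epsilon\sqrt n/4$ with probability $2/3$ for all $\mu\in\mathcal T_{1/3}$ and all $\epsilon$-contaminations.*

**Proof.** Compare $U$ with the star whose edges have probability $(1+\epsilon/\sqrt n)/2$. Their Robinson–Foulds distance is at least $\epsilon\sqrt n/2$. Their $\chi^2$ divergence is $(1+\epsilon^2/n)^n-1\le2\epsilon^2$, so their total variation distance is at most $\epsilon/\sqrt2$. By maximal coupling, an adversary can turn a sample from one into a sample from the other with probability at least $0.99$. ∎

### 4.2. Distance-based methods

A distance-based method sees only the probabilities of single events and of pairs. We allow it the exact co-occurrence probabilities of all sets of at most $q$ events.

**Theorem 4.2.** *For all large $n$ and all $q\ge1$, put $\epsilon=3q^2(\log_2n)/n$. There are distributions $D_0,D_1$ with the same co-occurrence probabilities for all sets of at most $q$ events, such that*
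$$\mathrm{opt}(D_0),\ \mathrm{opt}(D_1)\le\epsilon,\qquad d_{TV}(D_0,D_1)\ge0.6-2\epsilon.$$
*Any output determined by these probabilities is thus at distance at least $0.3-\epsilon$ from one of the two.*

**Proof.** Let $s=\lceil2\log_2n\rceil$, and take $K=\lfloor n/s\rfloor$ disjoint groups of $s$ leaves. For $b\in[0,1]$, obtain $P_b$ from $U$ by letting each group fail independently with probability $b$. Put $a=1/K$. Some group is entirely absent with probability at least $1-1/e$ under $P_a$, and at most $1/n$ under $P_0$. Hence $d_{TV}(P_a,P_0)\ge0.6$.

By A. A. Markov's inequality, a polynomial $f$ of degree at most $q$ satisfies $\max_{[0,1]}|f'|\le2q^2\max_{[0,1]}|f|$. The functional $f\mapsto f(a)-f(0)$ on these polynomials thus has norm at most $2q^2a$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu^+-\nu^-$ on $[0,1]$ of at most that total variation. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\omega\le q^2a\le\epsilon$. Put
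$$D_1=\frac{P_a+\int P_b\,d\nu^-(b)}{1+\omega},\qquad D_0=\frac{P_0+\int P_b\,d\nu^+(b)}{1+\omega}.$$
Under $P_b$, the co-occurrence probability of at most $q$ events is a polynomial in $b$ of degree at most $q$. It is therefore the same under $D_0$ and $D_1$. These distributions lie within $\omega$ of $P_0$ and $P_a$, respectively. ∎

### 4.3. Efficient algorithms

We hide rare clusters by erasing their low-order correlations. Using contamination to match moments is an idea of Diakonikolas *et al.* (2017).

Take $K=2^s$ arrays of leaves, each with $s$ rows and $m$ columns. A vector $v\in[m]^s$ selects one leaf from each row, and so a set of $s$ leaves in each array. Obtain the tree distribution $P_v$ from $U$ by letting each selected set fail with probability $a\le2^{-s}$.

In a given array, put $\chi_{v,T}(x)=\prod_{i\in T}(1-2x_{i,v_i})$ for $T\subseteq[s]$. Relative to $U$, that array has density
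$$1+a\sum_{T\ne\emptyset}\chi_{v,T}.$$
Given a family $\mathcal A$ of nonempty subsets of $[s]$, let $D_v$ have independent arrays of density
$$1+a\sum_{T\in\mathcal A}\chi_{v,T}. \tag{10}$$
This is nonnegative because $a|\mathcal A|\le1$.

**Lemma 4.1.** *If $\mathcal A$ omits at most $\zeta2^s$ nonempty sets, where $\zeta\le1/2$, then $d_{TV}(D_v,P_v)\le\sqrt\zeta$.*

**Proof.** In each array, the density of $P_v$ is at least $1-a\ge1/2$. The $\chi_{v,T}$ are orthonormal under $U$, so the $\chi^2$ divergence in one array is at most $2a^2\zeta2^s\le2\zeta/K$. For all arrays together it is at most $e^{2\zeta}-1\le4\zeta$. Total variation is at most half the square root of this. ∎

A *statistical query* algorithm (Kearns, 1998) adaptively chooses functions $f:\{0,1\}^L\to[-1,1]$ and receives each $\mathbb E_Df$ to within a tolerance $\tau$. The functions may depend on the whole tumor, and computation is unrestricted. The algorithm is *efficient* if the number of queries and $1/\tau$ are polynomial in $n$.

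**Theorem 4.3.** *Fix $\gamma\in(0,1/2)$. Suppose that a statistical query algorithm makes $Q$ queries of tolerance $\tau$. Suppose also that, for every $D$ with $\mathrm{opt}(D)\le n^{-1/2+\gamma}$, it outputs with probability at least $2/3$ a distribution within $0.1$ of $D$ in total variation. Then $Q/\tau^2\ge n^{\Omega_\gamma(\log n)}$. The output need not be a tree.*

**Proof.** Fix a small $\alpha>0$. Let $s$ be the largest integer with $s\,2^{(1+\alpha)s+1}\le n$, and let $m$ be a prime in $[2^{\alpha s},2^{\alpha s+1}]$. Leaves outside the arrays are independent fair bits. Put
$$a=2^{-s},\qquad k=\lfloor\alpha s\rfloor,\qquad \mathcal A=\{T:|T|>k\}.$$
With $H$ the binary entropy, Lemma 4.1 gives
$$\mathrm{opt}(D_v)\le d_{TV}(D_v,P_v)\le2^{-(1-H(\alpha))s/2}\le n^{-1/2+\gamma}$$
for sufficiently small $\alpha$ and large $n$.

Let $v$ range over the evaluations, at $s$ fixed points of $\mathbb F_m$, of the polynomials of degree at most $k$. There are $m^{k+1}=n^{\Omega_\gamma(\log n)}$ such vectors, and any two agree in at most $k$ places.

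Consider the event that none of the sets selected by $v$ is entirely absent. Under $P_v$, each is absent with probability $a+(1-a)2^{-s}$, so the probability of the event tends to $e^{-2}$. Under $P_{v'}$ with $v'\ne v$, each is absent with probability at most $2^{-s}(1+2^{k-s})$, so the event has probability at least $e^{-1}-o(1)$. The $D_v$ are therefore pairwise more than $0.2$ apart, and any output is correct for at most one $v$.

We finish with the orthogonality argument of Blum *et al.* (1994). The functions $dD_v/dU-1$ involve disjoint collections of characters, because distinct vectors cannot agree on a member of $\mathcal A$. They are thus orthogonal, with squared norms at most $(1+a^22^s)^K-1<2$. By Bessel's inequality, for each query $f$, at most $2/\tau^2$ vectors $v$ satisfy $|\mathbb E_{D_v}f-\mathbb E_Uf|>\tau$.

Let the oracle answer $\mathbb E_Uf$ whenever this is permitted. For each choice of the algorithm's random bits, all but $2Q/\tau^2$ vectors $v$ give the same transcript. For uniformly random $v$, the success probability is therefore at most $(1+2Q/\tau^2)/m^{k+1}$. ∎

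A weaker conclusion holds without the restriction to queries. It uses a form of the usual hardness assumption for sparse parity with noise, for which the known algorithms take time $m^{\Omega(k)}$ (Valiant, 2015).

**Hypothesis SP.** For every $c$ there is a $k$ such that no randomized algorithm running in time $O(m^c)$ distinguishes the following two sources of independent samples, with advantage $1/4$, for all large $m$:

- uniform matrices $y\in\{0,1\}^{k\times m}$;
- matrices with density $1+\frac12\prod_{i=1}^k(1-2y_{i,u_i})$ relative to uniform, for one secret uniformly random $u\in[m]^k$.

**Theorem 4.4.** *Assume Hypothesis SP. For every polynomial-time algorithm that outputs an oncogenetic tree, there is a $\gamma>0$ with the following property. For infinitely many $n$, there is a $D$ with $\mathrm{opt}(D)\le n^{-\gamma}$ on which the output is within $0.05$ of $D$ with probability less than $2/3$.*

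**Proof.** Given $k$ and a large $m$, put $\ell=\lfloor(\log_2m)/k\rfloor$, $s=k\ell$, and $n=2^ssm\le m^3$. Divide the $s$ rows into $k$ classes of size $\ell$. Let $\mathcal A$ consist of the sets that meet every class.

To generate an array, draw $T\subseteq[s]$ uniformly. If $T\notin\mathcal A$, use uniform bits. Otherwise take a fresh matrix $y$ from the source. For each $i$, choose the rows of $T$ in class $i$ uniformly, subject to their sum modulo 2 being row $i$ of $y$. Fill the remaining rows uniformly. A tumor consists of $2^s$ independent arrays.

The first source gives $U$, for which $\mathrm{opt}=0$. For the second, put $v_j=u_i$ for each row $j$ in class $i$. Given $T\in\mathcal A$, the array has density $1+\frac12\chi_{v,T}$. Averaging over $T$ gives (10) with $a=2^{-s-1}$. By Lemma 4.1,
$$\mathrm{opt}(D_v)\le d_{TV}(D_v,P_v)\le\sqrt{k2^{-\ell}}\le n^{-1/(7k)}.$$
The event used in the previous proof shows that
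$$d_{TV}(D_v,U)\ge e^{-1}-e^{-3/2}-o(1)>0.14.$$

Suppose that the algorithm succeeds for all large $n$ with $\gamma=1/(7k)$. With probability at least $2/3$, its output $\hat P$ is then within $0.05$ of $U$ in the first case, and farther than $0.09$ from $U$ in the second. We can estimate
$$d_{TV}(\hat P,U)=\mathbb E_{x\sim U}\big[1-2^n\hat P(x)\big]_+$$
by sampling, since $\hat P(x)$ is computed by dynamic programming on the tree. This distinguishes the sources with advantage above $1/4$, in time $O(m^c)$ with $c$ independent of $k$. Choosing $k$ as in Hypothesis SP gives a contradiction. ∎

## 5. DISCUSSION AND FURTHER WORK

Distances determine an oncogenetic tree when the model is exact, but they lose information once some tumors depart from it. A small number of atypical tumors can cancel the effect of many short edges on all distances at once. To do so, each of them must be unusual on many paths of the tree, and that can be detected by examining whole tumors. For common events, this reduces the cost of contamination from nearly $n\epsilon$ to nearly $\sqrt n\,\epsilon$.

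The exponent $1/2$ is unconditionally optimal for the tree and its edge lengths. For the distribution it is a barrier for statistical query algorithms. Our reduction from sparse parity gives only some positive exponent for each polynomial-time algorithm, and a reduction reaching $1/2$ remains open.

The algorithm is a theoretical one. The exponents in its running time and sample size grow as $\gamma$ decreases, and we have not applied it to clinical data. Its guarantee also degrades with the smallest event frequency, and we do not know whether this is necessary in total variation. False positives are covered only when they affect a small fraction of the tumors. Steps 1–5 use the data only through PROFILE, so any faster routine with the guarantee of Lemma 3.2 would immediately give a faster reconstruction method.

## REFERENCES

Bar-Yehuda, R., and Even, S. 1985. A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.* 25, 27–45.

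Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. 26th ACM Symp. Theory Comput.*

Boix-Adserà, E., Bresler, G., and Koehler, F. 2021. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. *Proc. 62nd Symp. Found. Comp. Sci.*

Buneman, P. 1971. The recovery of trees from measures of dissimilarity, in *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press.

Cheng, Y., Diakonikolas, I., Kane, D.M., and Stewart, A. 2018. Robust learning of fixed-structure Bayesian networks. *Adv. Neural Inf. Process. Syst.* 31.

Cryan, M., Goldberg, L.A., and Goldberg, P.W. 2001. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comp.* 31, 375–397.

Desper, R., Jiang, F., Kallioniemi, O.-P., Moch, H., Papadimitriou, C.H., and Schäffer, A.A. 1999. Inferring tree models for oncogenesis from comparative genome hybridization data. *J. Comp. Biol.* 6, 37–51.

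Desper, R., Jiang, F., Kallioniemi, O.-P., Moch, H., Papadimitriou, C.H., and Schäffer, A.A. 2000. Distance-based reconstruction of tree models for oncogenesis. *J. Comp. Biol.* 7, 789–803.

Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., and Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *Proc. 57th Symp. Found. Comp. Sci.*

Diakonikolas, I., Kane, D.M., and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th Symp. Found. Comp. Sci.*

Diakonikolas, I., Kane, D.M., Stewart, A., and Sun, Y. 2021. Outlier-robust learning of Ising models under Dobrushin's condition. *Proc. 34th Conf. Learning Theory.*

Farach, M., and Kannan, S. 1996. Efficient algorithms for inverting evolution. *Proc. 28th ACM Symp. Theory Comput.*, 230–236.

Hopkins, S.B., and Li, J. 2018. Mixture models, robustness, and sum of squares proofs. *Proc. 50th ACM Symp. Theory Comput.*

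Kandiros, V., Daskalakis, C., Dagan, Y., and Choo, D. 2023. Learning and testing latent-tree Ising models efficiently. *Proc. 36th Conf. Learning Theory.* arXiv:2211.13291.

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 983–1006.

Kothari, P.K., Steinhardt, J., and Steurer, D. 2018. Robust moment estimation and improved clustering via sum of squares. *Proc. 50th ACM Symp. Theory Comput.*

Robinson, D.F., and Foulds, L.R. 1979. Comparison of weighted labelled trees. *Lecture Notes in Math.* 748, 119–126.

Valiant, G. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62, article 13.

Valiant, L.G., and Vazirani, V.V. 1986. NP is as easy as detecting unique solutions. *Theor. Comp. Sci.* 47, 85–93.

Yatracos, Y.G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.

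Zhang, F., and Tan, V.Y.F. 2021. Robustifying algorithms of learning latent trees with vector variables. *Adv. Neural Inf. Process. Syst.* 34. arXiv:2106.00885.
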